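# EXACT VARIABLE SELECTION FOR OPTIMAL DYNAMIC TREATMENT REGIMES: STATISTICAL AND COMPUTATIONAL LIMITS

Claude

*Autonomous unpublished manuscript*

To put a dynamic treatment regime into practice, one must know which of many recorded covariates each decision depends on. In sparse regression, $s$ coefficients of size $\mu\le s^{-1/2}$ can be located among $p$ candidates from about $\mu^{-2}\log p$ observations. A sequence of decisions is harder, because the response at every early stage contains maxima of functions that must themselves be estimated.

In this paper, we determine the sample size for exact selection, up to logarithmic factors, for any fixed number of stages. The contrasts are sparse and linear, the baseline means need not follow any model, and the covariates have an unknown sub-Gaussian law. If $\vartheta$ measures the probability of a near tie between treatments, the answer is
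$$\frac{1+\vartheta\sqrt s}{\mu^2}+\frac s\mu\min\Bigl\{1,\Bigl(\frac{\vartheta^2}{\mu}\Bigr)^{1/5}\Bigr\}.$$
A polynomial-time procedure succeeds with $(1+\vartheta s)/\mu^2$ patients, and this exponent is optimal under a standard lattice assumption. For independent or log-concave covariates and $\mu=s^{-1/2}$, regression needs $s$ observations, whereas two or more decisions need $s^{7/5}$, or $s^{3/2}$ in polynomial time. Both of our procedures are doubly robust.

*Key words and phrases.* A-learning, computational lower bound, nonregularity, NP-dimensionality, optimal dynamic treatment regime, support recovery.

## 1. Introduction.

Patients with a chronic disease are treated in stages, and each choice can use everything observed so far. The best choice is determined by the sign of a contrast function, which compares two treatments when all later decisions are optimal [Murphy (2003), Robins (2004)]. The covariates that enter a contrast are called tailoring variables. They are what a physician has to measure, so finding them is a main purpose of a multi-stage study.

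Shi et al. (2018) developed penalized A-learning for this purpose when the dimension is of nonpolynomial (NP) order. They bounded the estimation error and the loss in value. Selection consistency of their BIC-tuned estimator was left as a conjecture, and their simulations suggested that ties between treatments matter little for selection. Suppose each contrast has $s$ coefficients of size $\mu$. Thresholding their first-stage bound then recovers the support once $n$ exceeds about $s^2\mu^{-2}\log p$. In regression with a Gaussian design, the necessary and sufficient size is $\mu^{-2}\log p$ [Wainwright (2009)].

Other selection methods and consistency theorems are given by Fan, Lu and Song (2016), Zhu, Zeng and Song (2019), Shi, Song and Lu (2021), Bian et al. (2023) and Cheng, Chen and Wang (2026). These papers study particular procedures. The bias caused by ties has been studied in fixed dimension [Robins (2004), Moodie and Richardson (2010), Laber et al. (2014)], where it has the same order as the standard error. These results leave open whether selection over several stages is intrinsically harder than regression, and whether backward induction with plugged-in estimates is the best approach.

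In this paper, we answer both questions. Let $\vartheta\in[\mu,1]$ bound the probability that a later contrast lies within $\mu$ of zero, in the sense of Condition 3 below. Define
$$n_{\rm known}=\frac{1+\vartheta\sqrt s}{\mu^2},\qquad n_{\rm stat}=n_{\rm known}+\frac s\mu\min\Bigl\{1,\Bigl(\frac{\vartheta^2}{\mu}\Bigr)^{1/5}\Bigr\},\qquad n_{\rm comp}=\frac{1+\vartheta s}{\mu^2}.\tag{1.1}$$
Up to logarithmic factors, $n_{\rm stat}$ patients are necessary and sufficient to recover the tailoring variables of all stages. The size falls to $n_{\rm known}$ if the joint law of covariates and treatments is known. The size $n_{\rm comp}$ suffices in polynomial time, and it cannot be lowered by a power of $s$ if continuous learning with errors is hard. Table 1 lists three cases.

**Table 1.** *Sample size for exact selection with two or more stages, omitting logarithms*

| Assumption at later stages | $\vartheta$ | $n_{\rm known}$ | $n_{\rm stat}$ | $n_{\rm comp}$ |
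|---|---|---|---|---|
| Contrasts have bounded densities | $\mu$ | $\mu^{-2}$ | $\mu^{-2}+s\mu^{-4/5}$ | $\mu^{-2}+s\mu^{-1}$ |
| Independent or log-concave covariates, of order $s$ active | $s^{-1/2}$ | $\mu^{-2}$ | $\mu^{-2}+s^{4/5}\mu^{-6/5}$ | $s^{1/2}\mu^{-2}$ |
| Arbitrary ties | $1$ | $s^{1/2}\mu^{-2}$ | $s^{1/2}\mu^{-2}+s\mu^{-1}$ | $s\mu^{-2}$ |

The second row covers the kinds of covariates simulated by Shi et al. (2018). In that row, the maxima cost nothing statistically as long as $s\le1/\mu$. In polynomial time they cost a factor $\sqrt s$, even when the covariates at each stage are i.i.d. normal or Rademacher. Three difficulties arise in the proofs.

First, without a minimal signal condition, one coefficient of a sparse regression with unknown covariance cannot in general be estimated more accurately than $s\log p/n$ [Cai and Guo (2017)]. Our signals can be much smaller than this. We therefore use forward selection, with a geometric progress argument like that of Shalev-Shwartz, Srebro and Zhang (2010), to reduce the problem to functionals of about $s$ variables.

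Second, these functionals contain nested maxima. A single nonsmooth function is classically handled by approximation and unbiased estimation [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)]. The closest work concerns the optimal value of one decision with $d$ covariates. Kong, Valiant and Brunskill (2020) estimated it from order $\sqrt d$ observations for Gaussian covariates. Lee et al. (2023) treated sub-Gaussian covariates with known moments, at a cost exponential in the inverse accuracy. Their $\sqrt d$ variance calculation also underlies ours. We show that the Frobenius norm of a second moment matrix, multiplied by the sampling cost, grows only logarithmically through each maximum. The construction uses Poisson estimators [Beskos et al. (2006)] and randomized multilevel sampling [Rhee and Glynn (2015), Syed and Wang (2023)]. We handle the unknown design by a minimum distance fit [Yatracos (1985)] and a second-order correction [Robins et al. (2008)].

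Third, the lower bounds hide an oscillation in the transition law. Hidden directions of this kind are due to Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021); see also Diakonikolas, Kane and Ren (2023). In our problem the outcomes reveal a constant fraction of the direction, and the oscillation must stay hidden despite this.

Section 2 describes the procedures. Sections 3 and 4 give the upper and lower bounds. Section 5 states the auxiliary results, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Forward A-learning.

### 2.1. Model.

A study has a fixed number $T$ of stages. At stage $t$, a patient with history $H_t$ and covariates $X_t=X_t(H_t)\in\mathbb R^p$ receives treatment $A_t\in\{0,1\}$, with $\pi_t=\Pr(A_t=1\mid H_t)$. The final outcome is $Y$. We observe $n$ independent patients with law $P$. Put $V_{T+1}=Y$ and define recursively
$$\mathrm E(V_{t+1}\mid H_t,A_t)=h_t+A_tC_t,\qquad V_t=h_t+(C_t)_+ .$$
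Under consistency, positivity and sequential randomization, the optimal regime treats when $C_t>0$. We assume $C_t=X_t^\top\beta_t$, and our goal is to recover every $M_t=\operatorname{supp}(\beta_t)$. Telescoping gives
$$\mathrm E\Bigl[Y+\sum_{l>t}\{(C_l)_+-A_lC_l\}\Bigm|H_t,A_t\Bigr]=h_t+A_tC_t.\tag{2.1}$$

Let $\tilde\pi_t(H_t)\in[0,1]$ and $\tilde h_t(H_t)$ be given working models. They may have been fitted on a separate sample. Set $\xi_t=A_t-\tilde\pi_t$ and $\Omega_t=\mathrm E(\xi_tA_tX_tX_t^\top)$.

We write $Qf$ for an expectation under $Q$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|Z\|_{\psi_2}=\inf\{u>0:\mathrm Ee^{Z^2/u^2}\le2\}$. The constant $K\ge2$ is that of Condition 1. Constants $c,C$ depend only on $(K,T)$ and may change between appearances. Finally, $L=2+\log(1/\mu)$.

### 2.2. The selection algorithm.

Fix a stage $t$. For $S\subset\{1,\dots,p\}$, let $\beta^S$ minimize $(b-\beta_t)^\top\Omega_t(b-\beta_t)$ over vectors supported on $S$. Define the *score* $\theta_j(S)=\beta_j^{S\cup\{j\}}$, and put $R_0=\lceil4K^9\log(K^5/\mu^2)\rceil$. For $t=T,\dots,1$, proceed as follows.

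1. Start from $S=\varnothing$.
2. Repeat $R_0$ times: estimate the scores on fresh data, and add to $S$ the $s$ indices outside $S$ with the largest $|\hat\theta_j|$ (or all remaining indices, if fewer).
3. Estimate the scores on fresh data once more, and return $\hat M_t=\{j\in S:|\hat\theta_j|>\mu/2\}$.

For a target error probability $\delta$, each $\hat\theta_j$ is the median of estimates from $\lceil C\log(pR_0/\delta)\rceil$ disjoint subsamples of size $2n_0$. Within a round, the same subsamples serve all $j$. Here $n_0=\lceil\Lambda n_\star\rceil$, where $n_\star$ is one of the sizes in (1.1) and $\Lambda=C_1L^{C_1}$ for a large constant $C_1$. We write $\ell=\log n_0$.

### 2.3. Estimating the scores.

Fix $t,S,j$. Restrict $X_t$ to $S\cup\{j\}$ and each later $X_k$ to $\hat M_k$, dropping stages with no selected variable. If the later selections are correct, the total dimension is at most $d=T(R_0s+1)$. For a stacked vector $b=(b_k)_{k\ge t}$, put $U_k=\xi_kX_k$ and
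$$\psi_k(b)=U_k\Bigl\{Y-\tilde h_k-\sum_{l\ge k}A_lX_l^\top b_l+\sum_{l>k}(X_l^\top b_l)_+\Bigr\}.$$
These are the A-learning estimating functions.

A *design* is a law $Q$ of $(X_k,A_k,\xi_k)_{k\ge t}$ with $A_k\in\{0,1\}$ and $|\xi_k|\le1$. Define
$$F_Q(b)_k=Q\Bigl[U_k\Bigl\{\sum_{l\ge k}A_lX_l^\top b_l-\sum_{l>k}(X_l^\top b_l)_+\Bigr\}\Bigr],\tag{2.2}$$
so that $P\psi(b)=P\psi(0)-F_P(b)$. Let $\mathbb P$ be the empirical law of the first half of the subsample. Given $Q$, the pilot estimate is $\bar b=F_Q^{-1}\{\mathbb P\psi(0)\}$. For any design $Q'$, let $J_{Q'}$ be the matrix of the linear map obtained from $F_{Q'}$ by replacing $(X_l^\top b_l)_+$ with $I(X_l^\top\bar b_l>0)X_l^\top b_l$.

Each estimator below returns a stacked vector, whose $(t,j)$ coordinate is the estimated score. If a step cannot be carried out, the estimate is zero.

*The one-step estimator.* Take $Q=\mathbb P$, so that $\bar b$ is ordinary backward A-learning. Return $\bar b+J_Q^{-1}\hat z$, where $\hat z$ is the average of $\psi(\bar b)$ over the second half.

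*The corrected estimator.* Let $\mathcal Q$ be the set of designs under which $\|a^\top X_k\|_{\psi_2}\le K\|a\|$ for all $a$ and $\Omega_k(Q):=Q(\xi_kA_kX_kX_k^\top)\succeq K^{-1}I$. Let $D$ stack $1$ and all the vectors $X_k,U_k,A_kX_k$. Let $\mathcal B$ consist of the whole space and all intersections of two affine half-spaces, open or closed, in one of the $X_k$. Choose $Q\in\mathcal Q$ satisfying
$$\|(\mathbb P-Q)(DD^\top I_B)\|\le\varrho\{\sqrt{Q(B)}+\varrho\}\quad\text{for all }B\in\mathcal B,\qquad\varrho=C\ell^{3/2}\sqrt{d/n_0}.\tag{2.3}$$
Let $\phi$ be the smooth approximation to $u_+$ in Lemma 5.3, with bandwidth $\eta=\Lambda^{-1/4}\mu/\sqrt\vartheta$. Let $\tilde F_Q$ be (2.2) with $\phi$ in place of the positive part.

Split the second half into $N=\lfloor n_0/(2d)\rfloor$ pairs of groups of size $d$. A pair with empirical laws $\mathbb P',\mathbb P''$ gives the *draw*
$$Z=(2I-J_{\mathbb P''}J_Q^{-1})\,\mathbb P'\psi(\bar b)+F_Q(\bar b)-\tilde F_Q(\bar b).\tag{2.4}$$
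Return the estimator of Proposition 5.1 for the solution $b^\eta$ of
$$\tilde F_Q(b^\eta)-\tilde F_Q(\bar b)=\mathrm EZ,\tag{2.5}$$
where the expectation is conditional on the first half.

*Known design.* Use the corrected estimator with $Q=P$ and $\bar b=0$. Each of $N=n_0$ patients supplies one draw $Z=\psi(0)-\tilde F_P(0)$.

## 3. Sample size for exact selection.

Throughout, $1\le s\le p$, $0<\mu\le s^{-1/2}$ and $\mu\le\vartheta\le1$.

**Condition 1.** For all $t$ and $a$, we have $\|a^\top X_t\|_{\psi_2}\le K\|a\|$, $\|Y-\tilde h_t\|_{\psi_2}\le K$, $\|\beta_t\|\le K$ and $\Omega_t\succeq K^{-1}I$.

**Condition 2.** For all $t$, $|M_t|\le s$ and $|\beta_{tj}|\ge\mu$ for $j\in M_t$.

**Condition 3.** If $t\ge2$ and $\beta_t\ne0$, then $\Pr(|X_t^\top\beta_t|\le u)\le K\vartheta u/\mu$ for all $u\ge\mu$.

**Remark 3.1.** Condition 3 allows exact ties, and it is vacuous for $\vartheta=1$. It holds with $\vartheta=\mu$ under the bounded density assumption of Shi et al. (2018).

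Now suppose that $|M_t|$ is of order $s$ and that $X_t$ has a well-conditioned covariance. After enlarging $K$, the condition holds with $\vartheta=s^{-1/2}$ in two cases. For independent coordinates, including discrete ones, this is the Littlewood–Offord bound given by the inequality of Rogozin (1961). For log-concave $X_t$, it holds because a log-concave density on the line is bounded by the reciprocal of its standard deviation.

**Condition 4.** For all $t$, $\|(\pi_t-\tilde\pi_t)(h_t-\tilde h_t)\|_{L_2(P)}\le c_0\mu$, where $c_0=c_0(K,T)>0$ is sufficiently small.

**Remark 3.2.** This expresses double robustness. It holds if one working model is exact at each stage, and we need not know which one. In a randomized trial it holds with no model for the baseline means.

Let $\mathcal P$ be the class of laws satisfying Conditions 1–4, and put $\varepsilon_0=K^{-3}/4$.

**Lemma 3.1.** *If every score used at stage $t$ is estimated to within $\varepsilon_0\mu$, then $\hat M_t=M_t$.*

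**Lemma 3.2.** *Let $P\in\mathcal P$, $|S|\le R_0s$, and $\hat M_k=M_k$ for $k>t$. Each of the following estimates $\theta_j(S)$ to within $\varepsilon_0\mu$ with probability at least $3/4$: the corrected estimator with $n_\star=n_{\rm stat}$, the one-step estimator with $n_\star=n_{\rm comp}$, and the known-design estimator with $n_\star=n_{\rm known}$.*

**Theorem 3.1.** *Let $0<\delta<1/2$ and $n\ge CL^C\log(p/\delta)\,n_\star$. Then*
$$\inf_{P\in\mathcal P}\Pr(\hat M_t=M_t\text{ for all }t)\ge1-\delta$$
*in each of the following cases:*

a. *$n_\star=n_{\rm stat}$, using the corrected estimator;*

b. *$n_\star=n_{\rm comp}$, using the one-step estimator, in time polynomial in $(n,p)$;*

c. *$n_\star=n_{\rm known}$, when the design is known.*

The dimension enters only through one factor $\log p$, so NP-dimensionality is allowed.

## 4. Lower bounds.

In this section, $T\ge2$ and $K$ exceeds an absolute constant. The laws used in the proofs are randomized trials with $\pi_t=\tilde\pi_t=1/2$ and $\tilde h_t=0$. Procedures may be randomized and may know $(s,\mu,\vartheta)$.

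### 4.1. Statistical lower bound.

**Theorem 4.1.** *There are absolute constants $c,s_0>0$ such that, if $s\ge s_0$ and*
$$n\le\max\{\mu^{-2}\log p,\ c\,n_{\rm stat}(\log s)^{-3/2}\},$$
*then every procedure has $\sup_{P\in\mathcal P}\Pr(\hat M_1\ne M_1)\ge1/4$. For procedures that are given the design, the same conclusion holds if $n\le\max\{\mu^{-2}\log p,\ c\,n_{\rm known}\}$.*

### 4.2. Computational lower bound.

We count arithmetic operations and Gaussian draws at unit cost. The *continuous learning with errors* problem in dimension $k$ supplies i.i.d. pairs $(y,z)$ with $y\sim N(0,I_k)$. Under the null, $z$ is uniform modulo $2\pi$ and independent of $y$. Under the alternative,
$$z=6\sqrt k\,u^\top y+e\pmod{2\pi},$$
where $e\sim N(0,1)$ and $u$ is drawn once, uniformly from the unit sphere.

**Condition 5.** No randomized algorithm using time and samples polynomial in $k$ distinguishes these hypotheses with advantage bounded away from zero for all large $k$.

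Bruna et al. (2021) showed that an efficient algorithm for this problem would yield efficient quantum algorithms approximating worst-case lattice problems within polynomial factors. In their normalization, our parameters are $\gamma=6\sqrt{k/(2\pi)}\ge2\sqrt k$ and $\beta=(2\pi)^{-1/2}$.

**Theorem 4.2.** *Assume Condition 5. Let $\mu=s^{-a_1}$, $\vartheta=s^{-a_2}$ and $p=\lceil s^{a_3}\rceil$, with fixed $a_1\ge1/2$, $0\le a_2\le a_1$ and $a_3\ge1$. Fix $0<\varepsilon<1$. No polynomial-time procedure with $n=\lfloor s^{-\varepsilon}n_{\rm comp}\rfloor$ satisfies $\sup_{P\in\mathcal P}\Pr(\hat M_1\ne M_1)<1/4$ for all large $s$.*

**Remark 4.1.** When $\vartheta\le s^{-1/2}$, both theorems use only laws under which each $X_t$ has i.i.d. Rademacher or standard normal coordinates. Their later contrasts are zero or have $2\lfloor s/2\rfloor$ active variables. The second row of Table 1 is therefore sharp for such covariates, and the difficulty comes from the unknown dependence between stages.

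## 5. Weighted Gram matrices and nested maxima.

We use the notation of Section 2.3, with $d\le n_0$ and $\ell\ge2$. From now on, $a\lesssim b$ means $a\le C\ell^Cb$, where $C$ does not depend on $\Lambda$.

**Lemma 5.1.** *Suppose $Q(X_kX_k^\top)\preceq2K^2I$ and $\Omega_k(Q)\succeq(2K)^{-1}I$ for all $k$. Then $F_Q$, $\tilde F_Q$ and $J_Q$ are bijections, and they and their inverses are $C$-Lipschitz.*

**Lemma 5.2.** *Under Condition 1, (2.3) holds for $Q=P$ with probability at least $0.99$. On this event, every $Q$ satisfying (2.3), including $Q=\mathbb P$, obeys*
$$\sqrt{Q(B)}\le\sqrt{P(B)}+2\varrho,\qquad\|(Q-P)(DD^\top I_B)\|\le\varrho\{2\sqrt{P(B)}+4\varrho\}\qquad(B\in\mathcal B).\tag{5.1}$$

**Lemma 5.3.** *For $0<\eta\le1$ and $\bar\omega=8\lceil\ell\rceil/\eta$, there is an entire function $\phi$ with the following properties on the real line.*

a. *$0\le\phi'\le1$ and $0\le\phi(u)-u_+\lesssim\eta\{I(|u|\le\eta)+n_0^{-1}\}$.*

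b. *For $i\ge2$, $|\phi^{(i)}(u)|\le\bar\omega^{i-1}w(u)$, where $0\le w\le1$ and $w(u)\le n_0^{-1}$ for $|u|\ge\eta$.*

c. *$\phi(u)=\phi(0)+u/2+\pi^{-1}\int_0^\infty\hat\kappa(\omega)(1-\cos\omega u)\omega^{-2}d\omega$, where $|\hat\kappa|\le1$ and $\hat\kappa$ vanishes beyond $\bar\omega$.*

The next result is the main step. It reaches a bandwidth $\eta$ far below the Euclidean error of the mean of the draws, through any fixed number of maxima.

**Proposition 5.1.** *Let $Q\in\mathcal Q$, $\bar b$ and $\eta\in[n_0^{-1},1]$ be given. Suppose i.i.d. draws satisfy $\|\operatorname{Cov}Z\|\le\sigma^2$ and $\|\mathrm EZZ^\top\|_F\le\gamma$, for a known $\gamma\le n_0$. Let $b^\eta$ solve (2.5), and put*
$$\bar q=n_0^{-1}+\max_{k>t}Q(|X_k^\top b_k^\eta|\le\eta).$$
*For each integer $m\ge C\ell^C\gamma/\eta^2$, there is a randomized estimator $\hat b$ whose expected number of draws is $\lesssim m$, such that*
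$$\mathrm E\hat b=b^\eta,\qquad\|\operatorname{Cov}\hat b\|\lesssim\sigma^2/m+\eta^2\bar q^2 .$$

## 6. Discussion.

### 6.1. Penalized A-learning and tuning.

For bounded $s$, all three sizes in (1.1) have order $\mu^{-2}$. This agrees with the nonregular simulations of Shi et al. (2018), which have at most three active variables per stage. For growing $s$, Theorem 4.2 applies to the Dantzig selector with any polynomial-time tuning rule, including BIC on a grid. Under Condition 5, such a rule cannot be uniformly selection consistent at a sample size polynomially below $n_{\rm comp}$.

### 6.2. Limitations.

The bounds leave a gap of powers of $L$ and at most one factor $\log p$. The corrected estimator establishes what is statistically possible and is not computationally efficient. Our procedures use $(K,s,\mu,\vartheta)$, and we have not optimized the dependence on $T$. We assume linear contrasts at every stage, and we do not claim that Condition 4 is necessary.

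## APPENDIX A: PROOFS FOR SECTION 5

### A.1. Proof of Lemma 5.1.

By Cauchy–Schwarz, $\|Q(U_kf)\|\le\sqrt2K\|f\|_{L_2(Q)}$. Hence the $k$th block of each map equals $\Omega_k(Q)b_k$ plus a $C$-Lipschitz function of $(b_l)_{l>k}$. Solving backward in $k$ proves the claim. ∎

### A.2. Proof of Lemma 5.2.

Take $a,a'$ in a $1/4$-net of the unit sphere, giving at most $e^{Cd}$ pairs, and let $f=(a^\top D)(a'^\top D)$. Then $Pe^{c|f|}\le2$. For $M=C\ell$, it follows that $Pe^{c(|f|-M)_+}\le1+n_0^{-1}$. By Chernoff's bound, with probability at least $0.995$, all pairs satisfy $(\mathbb P+P)(|f|-M)_+\le Cd/n_0$.

The truncation of $f$ at $\pm M$ equals $\int_0^M\{I(f>y)-I(-f>y)\}dy$. As $a,a',y,B$ vary, the sets $E=\{\pm f>y\}\cap B$ have shatter coefficient at most $(Cn_0)^{Cd}$ on $2n_0$ points. The relative Vapnik–Chervonenkis inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] give, with probability at least $0.995$,
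$$|\mathbb P(E)-P(E)|\le C\{\sqrt{P(E)d\ell/n_0}+d\ell/n_0\}$$
for all these sets. Use $P(E)\le P(B)$, integrate over $y$, and pass from the net to the sphere. This proves (2.3) for $P$.

Now let $Q$ also satisfy (2.3). The constant coordinate of $D$ gives
$$|Q(B)-P(B)|\le\varrho\{\sqrt{Q(B)}+\sqrt{P(B)}+2\varrho\}.$$
This implies the first inequality in (5.1). The second follows from the triangle inequality. ∎

It suffices to impose (2.3) on sets with rational coefficients, since the other indicators are their pointwise limits. The constraint is therefore Borel, and $Q$ has a universally measurable selection.

### A.3. Proof of Lemma 5.3.

Let $\operatorname{sinc}z=\frac12\int_{-1}^1e^{\mathrm iyz}dy$. Integration by parts shows that every derivative of $\operatorname{sinc}$, including the zeroth, is bounded by $\min(1,2/|z|)$.

Put $k=\lceil\ell\rceil$ and $a=4/\eta$. Define the probability density $\kappa(u)=c_ka\operatorname{sinc}^{2k}(au)$. Since $\operatorname{sinc}z\ge1-z^2/6$, we have $c_k\le\sqrt k$. Let $\phi$ be the convolution of $u_+$ with $\kappa$. Then $\phi'$ is a distribution function and $\phi''=\kappa$.

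Leibniz's rule gives (b) with $w(u)=\min\{1,\eta/(2|u|)\}^{2k}$. Part (a) follows from $\kappa\le\bar\omega w$ and
$$\phi(u)-u_+=\int_{|u|}^\infty(y-|u|)\kappa(y)\,dy.$$
Finally, the characteristic function $\hat\kappa$ vanishes beyond $2ka=\bar\omega$. Part (c) follows from $|u|=(2/\pi)\int_0^\infty(1-\cos\omega u)\omega^{-2}d\omega$. ∎

### A.4. Proof of Proposition 5.1.

We first record three facts.

*Bilinear forms.* Let $X,X'$ be independent copies of $X_l$ under $Q$. Then
$$\mathrm Ee^{|X^\top\Gamma X'|}\le8\quad\text{whenever }\|\Gamma\|_F\le2K^{-2}.\tag{A.1}$$
Indeed, $\mathrm Ee^{a^\top X}\le2e^{K^2\|a\|^2/4}$. Jensen's inequality over the rows of $\Gamma$ gives $\mathrm E\exp\{\|\Gamma X'\|^2/(K^2\|\Gamma\|_F^2)\}\le2$. Together these bound $\mathrm Ee^{\pm X^\top\Gamma X'}$ by $4$.

In particular, $\|X^\top\Gamma X'\|_{L_a}\le Ca\|\Gamma\|_F$ for every $\Gamma$ and $a\ge1$. Also, $e^{x^\top\Gamma x}=\mathrm Ee^{\sqrt2g^\top\Gamma^{1/2}x}$ for standard normal $g$. Thus $e^{x^\top\Gamma x}$ is $Q$-integrable when $0\preceq\Gamma\prec K^{-2}I$. This gives every random function below a finite mean square in $L_2(Q)$, which justifies the uses of Fubini's theorem.

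*Integration against the design.* Let $\Phi$ be such a random function, with kernel $\mathcal K(x,x')=\mathrm E\Phi(x)\Phi(x')$. The map $f\mapsto Q(U_kf)$ has norm at most $K$. Therefore
$$\|\mathrm E\,Q(U_k\Phi)Q(U_k\Phi)^\top\|_F\le K^2\|\mathcal K\|_{L_2(Q\otimes Q)}.\tag{A.2}$$
For sums of random vectors we use $(\sum_{i\le M}v_i)(\sum_{i\le M}v_i)^\top\preceq M\sum_{i\le M}v_iv_i^\top$.

*Poisson estimation.* Let $(y_i,y_i')$ be i.i.d. square-integrable pairs. Let $\mathcal N$ be independent and Poisson with mean $m$. For an entire function $f$ of exponential type, put
$$\hat f=\sum_{i\ge0}f^{(i)}(0)m^{-i}e_i(y_1,\dots,y_{\mathcal N}),$$
where $e_i$ is the $i$th elementary symmetric polynomial. Define $\hat g$ in the same way from $g$ and the $y_i'$. Then
$$\mathrm E\hat f=f(\mathrm Ey),\qquad\mathrm E\hat f\hat g=\sum_{i\ge0}\frac{f^{(i)}(\mathrm Ey)\,g^{(i)}(\mathrm Ey')}{i!}\Bigl(\frac{\mathrm Eyy'}m\Bigr)^i.\tag{A.3}$$
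To see this, compare coefficients in
$$\mathrm E\prod_{i\le\mathcal N}(1+ay_i)(1+a'y_i')=\exp\{m(a\mathrm Ey+a'\mathrm Ey'+aa'\mathrm Eyy')\}$$
and sum the Taylor series. The same identity for $|y|,|y'|$ gives absolute convergence.

Put $\Delta=b^\eta-\bar b$. Equation (2.5) reads
$$\Omega_k(Q)\Delta_k=\mathrm EZ_k+\sum_{l>k}Q\bigl[U_k\{\phi(X_l^\top\bar b_l+X_l^\top\Delta_l)-\phi(X_l^\top\bar b_l)-A_lX_l^\top\Delta_l\}\bigr].\tag{A.4}$$

*Step 1: inexpensive unbiased estimates.* By backward induction we construct $W_k$, using an expected number $\lesssim1$ of draws, such that
$$\mathrm EW_k=\Delta_k,\qquad\|\Gamma_k\|_F\le\gamma_k\lesssim\gamma,\qquad\Gamma_k:=\mathrm EW_kW_k^\top,$$
with $\gamma_k$ known. Each copy of $W_k$ uses fresh draws and fresh randomization.

Suppose $W_l$ is available. Put $\lambda=4K^2\gamma_l$ and $\omega_j=2^j\lambda^{-1/2}$. Let $j_0\le C\ell$ be the least $j\ge0$ with $\omega_j\ge\bar\omega$. Split the integral in Lemma 5.3(c) at the $\omega_j$ to write $\phi=\sum_{j=0}^{j_0}\phi_j$, where $\phi_0$ includes the affine part.

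Direct integration gives $|\phi_j^{(i)}|\le\omega_j^{i-1}$ for $j\ge1$, $i\ge0$, and also for $j=0$, $i\ge2$. By subtraction, $|\phi_0'|\le1+j_0$.

For each $j$, define a random function $\Phi_j$. With probability $1-4^{-j}$ it is zero. Otherwise, generate a Poisson batch of copies of $W_l$ with mean size $4^j$. Let $\Phi_j(x)$ be $4^j$ times the Poisson estimator of
$$y\mapsto\phi_j(x^\top\bar b_l+y)-\phi_j(x^\top\bar b_l),$$
computed from $y_i=x^\top W_{l,i}$. This uses one copy of $W_l$ on average. Since $\omega_j^2/4^j=1/\lambda$, (A.3) gives
$$|\mathrm E\Phi_j(x)\Phi_j(x')|\le C\ell^2\bigl\{\lambda e^{|x^\top\Gamma_lx'|/\lambda}+|x^\top\Delta_l|\,|x'^\top\Delta_l|\bigr\}.$$
This bound does not depend on $j$. Its $L_2(Q\otimes Q)$ norm is $\lesssim\gamma$, by (A.1) and $\|\Delta_l\|^2\le\gamma_l$.

Define $W_k$ from (A.4) by three substitutions: one draw for $\mathrm EZ_k$, the sum $\sum_j\Phi_j(X_l)$ for each increment of $\phi$, and $W_l$ for the remaining $\Delta_l$. It is unbiased by (A.3). It is a sum of $O(\ell)$ vectors, each with second moment $\lesssim\gamma$ in Frobenius norm by (A.2). This completes the induction.

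*Step 2: variance reduction.* By a second backward induction we construct unbiased $\hat\Delta_k$, at expected cost $\lesssim m$, whose covariance $\Sigma_k$ satisfies
$$\|\Sigma_k\|_F\lesssim\gamma/m,\qquad\|\Sigma_k\|\lesssim\sigma^2/m+\eta^2\bar q^2.\tag{A.5}$$

Given $\hat\Delta_l$, take two fresh independent Poisson batches of $W_l$, each of mean size $m$. From the first, form $\bar W=m^{-1}\sum_iW_{l,i}$ and the Poisson estimator $\hat\phi(x)$ of $\phi(x^\top\bar b_l+\cdot)$. From the second, form the estimator $\widehat{\phi'}(x)$ of its derivative. Set
$$\Phi(x)=\hat\phi(x)+\widehat{\phi'}(x)\,x^\top(\hat\Delta_l-\bar W).$$
With $u=x^\top b_l^\eta$, we have
$$\Phi(x)=\phi(u)+\phi'(u)x^\top(\hat\Delta_l-\Delta_l)+E_1(x)+E_2(x),$$
where the two remainders have mean zero and equal
$$E_1=\hat\phi-\phi(u)-\phi'(u)x^\top(\bar W-\Delta_l),\qquad E_2=\{\widehat{\phi'}-\phi'(u)\}\,x^\top(\hat\Delta_l-\bar W).$$

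Put $u'=x'^\top b_l^\eta$, $v_1=x^\top\Gamma_lx'/m$ and $v_2=x^\top(\Sigma_l+\Gamma_l/m)x'$. The kernel of $E_1$ contains only the terms $i\ge2$ of (A.3). By independence, the kernel of $E_2$ is $v_2$ times the terms $i\ge1$ for $\phi'$. By Lemma 5.3(b), both kernels are bounded in absolute value by
$$w(u)w(u')\,\bar\omega^2|v_1|(|v_1|+|v_2|)\,e^{\bar\omega^2|v_1|}.\tag{A.6}$$

Let $\nu=\|\Sigma_l\|_F+\gamma_l/m\lesssim\gamma/m$. The assumption on $m$ ensures $5\ell\bar\omega^2\nu\le K^{-2}$. By (A.1), the $L_2$ norm of (A.6) is then at most $C\bar\omega^2\nu^2\le C\nu$. By (A.2), $Q(U_kE_1)$ and $Q(U_kE_2)$ satisfy the first bound in (A.5).

For the second bound, take a unit vector $a$, multiply (A.6) by $|a^\top U_k||a^\top U_k'|$, and integrate. Apply Hölder's inequality with exponent $\ell/(\ell-1)$ for $w(u)w(u')$ and exponent $5\ell$ for each of the other five random factors. Since $Qw(u)\le\bar q$ and $\bar q^{-1/\ell}\le e$, we obtain
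$$\operatorname{Var}\{a^\top Q(U_kE_i)\}\le C\ell^3\bar\omega^2\nu^2\bar q^2\lesssim\eta^2\bar q^2,\qquad i=1,2.$$

Define $\hat\Delta_k$ from (A.4) by substituting an average of $m$ draws for $\mathrm EZ_k$, $\Phi(X_l)$ for $\phi(X_l^\top b_l^\eta)$, and $\hat\Delta_l$ for the remaining $\Delta_l$. Its error consists of the remainders just bounded, the error of the average, and bounded linear maps of $\hat\Delta_l-\Delta_l$. Hence (A.5) holds for $k$. Take $\hat b=\bar b+\hat\Delta$. ∎

## APPENDIX B: PROOFS FOR SECTION 3

### B.1. Proof of Lemma 3.1.

Write $\beta=\beta_t$ and $\Omega=\Omega_t$, so that $K^{-1}I\preceq\Omega\preceq K^2I$. Put $g=\Omega(\beta-\beta^S)$ and $\mathcal E(S)=g^\top(\beta-\beta^S)$. Then $g_S=0$. For $j\notin S$, the score $\theta_j$ equals $g_j$ times a diagonal entry of the inverse of a principal submatrix of $\Omega$. Thus $K^{-2}|g_j|\le|\theta_j|\le K|g_j|$.

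Suppose $M=M_t\setminus S$ is nonempty. From $K^{-1}\|\beta_M\|^2\le\mathcal E(S)=g_M^\top\beta_M$, we get
$$\|g_M\|^2\ge\mathcal E(S)/K,\qquad\|\theta_M\|\ge K^{-3}\mu\sqrt{|M|}.$$
Let $M'$ contain the $|M|$ largest estimated scores outside $S$, in absolute value. The algorithm adds all of $M'$, and
$$\|\theta_{M'}\|\ge\|\theta_M\|-2\varepsilon_0\mu\sqrt{|M|}\ge\|\theta_M\|/2.$$
Hence $\|g_{M'}\|\ge K^{-3}\|g_M\|/2$. Moving from $\beta^S$ to $\beta^S+K^{-2}g_{M'}$ lowers the quadratic loss by at least $K^{-2}\|g_{M'}\|^2\ge K^{-9}\mathcal E(S)/4$.

Initially $\mathcal E\le K^4$, while $\mathcal E\ge\mu^2/K$ as long as a variable is missing. So $S\supset M_t$ after $R_0$ rounds. Then $\theta_j=\beta_j$ for all $j$, and thresholding returns $M_t$. ∎

### B.2. Proof of Lemma 3.2.

Put $r=\sqrt{s/n_0}\le\Lambda^{-1/2}$ and $q(u)=\min\{1,\vartheta(1+u/\mu)\}$. Then $\varrho\lesssim r$ and $q(r)\ge r$.

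We have $\ell\le C(L+\log\Lambda)$. Thus any quantity $\lesssim\Lambda^{-1/4}$ falls below any prescribed constant when $C_1$ is large. We use this repeatedly, first to make $\varrho$ small.

*The target.* Let $b^\circ$ stack $\beta^{S\cup\{j\}}$ and the later $\beta_k$. By (2.1) and the normal equations defining $\beta^{S\cup\{j\}}$,
$$P\psi_k(b^\circ)=\mathrm E\{X_k(\pi_k-\tilde\pi_k)(h_k-\tilde h_k)\}.$$
Let $b^*$ be the root of $P\psi$. Lemma 5.1 and Condition 4 give $\|b^*-b^\circ\|\le Cc_0\mu\le\varepsilon_0\mu/2$. Also $\|b^*\|\le C$. It suffices to estimate a coordinate of $b^*$ with error $\lesssim\mu\Lambda^{-1/4}$.

We have $P(|a^\top X_k|>K\sqrt\ell\|a\|)\le2/n_0$. Together with Condition 3, this shows that for $k>t$ and $u\ge0$,
$$\|b_k-\beta_k\|\lesssim\mu\quad\Longrightarrow\quad P(|X_k^\top b_k|\le u)\lesssim q(u).\tag{B.1}$$

*The pilot.* With probability at least $0.98$, the event of Lemma 5.2 holds and, by Chebyshev's inequality, $\|(\mathbb P-P)\psi(0)\|\le C\sqrt{d/n_0}$. Condition on such a first half. The true design is feasible in (2.3), and Lemma 5.1 applies to either choice of $Q$.

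By (5.1), $\|F_Q(b^*)-F_P(b^*)\|\le C\varrho$ and $\|J_Q-J_P\|\le C\varrho$. Hence $\Delta=b^*-\bar b$ has norm at most $C\varrho$.

For any design $Q'$, write $F_{Q'}(b^*)-F_{Q'}(\bar b)=J_{Q'}\Delta-R_{Q'}$. Then
$$(R_{Q'})_k=\sum_{l>k}\int_0^1Q'\bigl[U_kX_l^\top\Delta_l\{I(X_l^\top(\bar b_l+\tau\Delta_l)>0)-I(X_l^\top\bar b_l>0)\}\bigr]d\tau.$$
The expression in braces is a difference of indicators of two sets in $\mathcal B$. Both sets lie in $\{|X_l^\top b_l^*|\le|X_l^\top\Delta_l|\}$, whose $P$-probability is $\lesssim q(r)$ by (B.1). Sub-Gaussian truncation and (5.1), respectively, give
$$\|R_P\|\lesssim rq(r),\qquad\|R_P-R_Q\|\lesssim r^2\{\sqrt{q(r)}+r\}\lesssim r^2\sqrt{q(r)}.\tag{B.2}$$
Let $z=P\psi(\bar b)=J_P\Delta-R_P$. Then $\|z\|\le C\varrho$ and
$$\|\Delta-J_Q^{-1}z\|\le C\|(J_Q-J_P)\Delta+R_P\|\lesssim rq(r).\tag{B.3}$$

*The one-step estimator.* We have $\|\operatorname{Cov}\psi(\bar b)\|\le C$. By (B.3) and Chebyshev's inequality, the coordinate error is $\lesssim n_0^{-1/2}+rq(r)$ with conditional probability at least $0.9$. If $n_0\ge\Lambda n_{\rm comp}$, then
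$$rq(r)\le\vartheta r+\vartheta r^2/\mu\le2\mu\Lambda^{-1/2},$$
which proves this case.

*The corrected estimator.* Suppose $n_0\ge\Lambda n_{\rm stat}$. Then either $r^2\le\mu/\Lambda$ or $r^2\le\mu^{6/5}\vartheta^{-2/5}/\Lambda$. In both cases,
$$r^2\sqrt\vartheta\le r^2\sqrt{q(r)}\le2\mu/\Lambda.\tag{B.4}$$
With $\eta=\Lambda^{-1/4}\mu/\sqrt\vartheta\in[n_0^{-1},1]$ and $\vartheta\ge\mu$, it follows that
$$\eta\{q(\eta)+r^2\}\le4\mu\Lambda^{-1/4},\qquad\sqrt s/n_0+r^4+\eta^2r^2\le C\eta^2\Lambda^{-1/2}.\tag{B.5}$$

By (2.4) and (2.5), $\tilde F_Q(b^\eta)=F_Q(\bar b)+z+(J_Q-J_P)J_Q^{-1}z$. Therefore
$$F_Q(b^*)-\tilde F_Q(b^\eta)=(J_Q-J_P)(\Delta-J_Q^{-1}z)+R_P-R_Q.$$
Its norm is $\lesssim r^2\sqrt{q(r)}$ by (B.2) and (B.3).

By (B.1) and (5.1), $Q(|X_k^\top b_k^*|\le\eta)\lesssim q(\eta)+r^2$. Lemma 5.3(a) and sub-Gaussian truncation under $Q$ then give
$$\|F_Q(b^*)-\tilde F_Q(b^*)\|\lesssim\eta\{q(\eta)+r^2\}.$$
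By Lemma 5.1, (B.4) and (B.5), we conclude that $\|b^\eta-b^*\|\lesssim\mu\Lambda^{-1/4}$. We may now apply (B.1) and (5.1) at $b^\eta$, which yields $\bar q\lesssim q(\eta)+r^2$.

It remains to check the draws. The vector $\mathbb P'\psi(\bar b)$ has covariance norm at most $C/d$ and mean squared length at most $C$. For fixed $a,y$, the variance of $a^\top J_{\mathbb P''}y$ is at most $C\|a\|^2\|y\|^2/d$. Since the two groups are independent, we may take
$$\sigma^2=C/d,\qquad\gamma\lesssim d^{-1/2}+r^2+\eta^2.$$
By (B.5), $\gamma/N\lesssim\eta^2\Lambda^{-1/2}$.

Take $m=\lfloor N/(C\ell^C)\rfloor$, so that the estimator of Proposition 5.1 uses at most $N/20$ draws on average. The hypotheses of the proposition hold for large $C_1$. The draws run out with probability at most $0.05$. Outside a further event of probability $0.05$, the coordinate error about $b^\eta$ is
$$\lesssim n_0^{-1/2}+\eta\bar q\lesssim\mu\Lambda^{-1/4}.$$

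*Known design.* Here $\tilde F_P(b^\eta)=F_P(b^*)$. As above, $\|b^\eta-b^*\|\lesssim\eta q(\eta)\le2\mu\Lambda^{-1/4}$ and $\bar q\lesssim q(\eta)$. The draws have $\sigma^2\le C$ and $\gamma\lesssim\sqrt s$. If $n_0\ge\Lambda n_{\rm known}$, then $\gamma/N\lesssim\eta^2\Lambda^{-1/2}$, and the preceding paragraph applies. ∎

### B.3. Proof of Theorem 3.1.

Condition on the earlier rounds, and suppose all their scores were accurate. By Lemma 3.1, the completed stages have been selected correctly. By Lemma 3.2 and Hoeffding's inequality, each new median fails with probability at most $\delta/\{pT(R_0+1)\}$. A union bound proves the probability statement.

The algorithm uses at most $CR_0\log(pR_0/\delta)\,n_0$ patients, which is within the stated size. The one-step estimator requires only averages and linear solves. ∎

## APPENDIX C: PROOFS FOR SECTION 4

### C.1. A family of trials.

In this appendix, put
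$$d=\lfloor s/2\rfloor,\qquad w_0=\mu/\vartheta\in[\mu,1],\qquad b_0=\max(w_0,2\mu\sqrt s).$$
Let $\mathbf e\in\mathbb R^p$ be the unit vector with equal positive entries on its first $2d$ coordinates and zeros elsewhere. Define the isometry $\mathbf Uv=(v,-v,0)/\sqrt2$ from $\mathbb R^d$ into $\mathbf e^\perp$. Write $\zeta=b_0\mathbf e^\top X_T$ and $G=\mathbf U^\top X_T$.

We first define a reference law for $X_T$, with expectation $\mathrm E_0$. Its component orthogonal to $\mathbf e$ is standard normal and independent of $\zeta$. If $\vartheta\le s^{-1/2}$, take $\zeta\sim N(0,b_0^2)$, so that $X_T$ is standard normal. Otherwise take the equal mixture of $N(0,b_0^2)$ and $N(0,w_0^2)$. In both cases, $\zeta$ has density at most $1/w_0$ and
$$\Pr(|\zeta|\le u)\ge c\min(1,u/w_0),\qquad\Pr(|\zeta|\ge b_0)\ge c.\tag{C.1}$$

Let the treatments be fair coins, and let $X_1,\dots,X_{T-1}$ be independent Rademacher vectors. Put $\epsilon=(2A_1-1)X_{11}$. Given the past, let $X_T$ have density $1+\epsilon f(\zeta,G)$ relative to the reference law, where $|f|\le1$ and $\mathrm E_0f=0$. The marginal law of $X_T$ is then the reference law.

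For $\Delta\in\mathbb R^d$ and $|\nu|\le2$, set
$$\beta_T=b_0\mathbf e+\mathbf U\Delta,\qquad Y=(A_T-\tfrac12)(\zeta+G^\top\Delta)-\epsilon\nu/2+N(0,1).$$
Then $V_T=|\zeta+G^\top\Delta|/2-\epsilon\nu/2$. The intermediate contrasts vanish, and
$$C_1=\theta X_{11},\qquad\theta=\mathrm E_0\{f\,|\zeta+G^\top\Delta|\}-\nu.$$
If $\|\Delta\|_\infty\le\mu$, all $2d$ active coordinates of $\beta_T$ are at least $\mu$. Condition 3 follows from the density bound on $\zeta$. The law thus belongs to $\mathcal P$ whenever $\|\Delta\|_\infty\le\mu$ and either $\theta=0$ or $|\theta|\ge\mu$.

*Simulating the outcomes.* Suppose $n\ge d$, and put $\sigma=1/(2\sqrt n)$. Let $\tilde\Delta=\Delta+\sigma g$, where $g$ is standard normal and independent of $\Delta$, the covariates and the treatments.

Let $\mathbf G$ have rows $(A_{T,i}-\frac12)G_i^\top$. The $G_i$ are i.i.d. standard normal, so $\|\mathbf G\|\le2\sqrt n$ with probability at least $1-e^{-2n}$. On this event, for an independent standard normal $g'$, the vector
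$$\mathbf G\tilde\Delta+(I-\sigma^2\mathbf G\mathbf G^\top)^{1/2}g'$$
is $N(\mathbf G\Delta,I)$ given $\Delta$, the covariates and the treatments. Hence the outcomes can be generated from $\tilde\Delta$, $\nu$, the covariates and the treatments, up to total variation $e^{-2n}$. It suffices to prove lower bounds with the outcomes replaced by $\tilde\Delta$.

*An oscillating transition.* For $\Delta=\rho v$ with $\|v\|=1$, take $\nu=0$, $\tau\le1/2$ and
$$f_v=\tau I(|\zeta|\le\rho/\lambda)\{\cos(\lambda v^\top G)-e^{-\lambda^2/2}\},\qquad\pi_0=\Pr(|\zeta|\le\rho/\lambda).\tag{C.2}$$
Let $\varphi$ be the standard normal density and let $|a|\le1/\lambda$. The second derivative of $|x+a|\varphi(x)$ is a point mass $2\varphi(a)$ at $-a$ plus an integrable function of uniformly bounded variation. Integration by parts gives
$$\int|x+a|\varphi(x)\cos(\lambda x)\,dx=-\lambda^{-2}\{2\varphi(a)\cos(\lambda a)+O(\lambda^{-1})\}.$$
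Taking $a=\zeta/\rho$, we find that for $\lambda$ above an absolute constant,
$$|\theta|\ge c\tau\pi_0\rho\lambda^{-2},\qquad\pi_0\ge c\lambda^{-1}\min(1,\rho/w_0).\tag{C.3}$$

### C.2. Proof of Theorem 4.1.

*Case 1: $n\le\mu^{-2}\log p$.* Use independent Rademacher covariates and $Y=(A_1-\frac12)\mu X_{1j}+N(0,1)$, for $j=1,\dots,p$. Each sample law has Kullback–Leibler divergence $n\mu^2/8$ from the law with no signal. By Fano's inequality, the error probability is at least $7/8-\log2/\log p>1/4$.

We may now assume $n\ge\mu^{-2}\ge s$, so that $\sigma\le\mu$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$.

*Case 2: $n\le c\vartheta\sqrt s/\mu^2$.* Put $\rho=d^{1/4}\sigma/2$. Take $f=I(|\zeta|\le\rho)-\Pr(|\zeta|\le\rho)$ and $\nu=\mathrm E_0(f|\zeta|)$. Compare $\Delta=0$, for which $\theta=0$, with $\Delta=\rho v$.

Under the alternative, $\theta$ is the covariance between $I(|\zeta|\le\rho)$ and $\chi(|\zeta|)$, where $\chi(y)=2\rho\,\mathrm E\{N(0,1)-y/\rho\}_+$ is decreasing. Since $2\rho\le b_0$, (C.1) gives
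$$\theta\ge\Pr(|\zeta|\le\rho)\Pr(|\zeta|\ge2\rho)\{\chi(\rho)-\chi(2\rho)\}\ge c'\rho\min(1,\rho/w_0).$$
For small $c$, $\rho^2$ is at least a large multiple of $\mu w_0$. Hence $\theta\ge\mu$.

The design is the same under both hypotheses and is independent of $\tilde\Delta$. The two laws of $\tilde\Delta$ have chi-squared divergence
$$\cosh^d\{\rho^2/(d\sigma^2)\}-1\le e^{1/32}-1.$$
The data laws are therefore within total variation $1/4$, and the error probability is at least $3/8$. Cases 1 and 2 each use a fixed design, so they prove the known-design claim.

*Case 3: $n\le c(\log s)^{-3/2}\min(s/\mu,\ s\vartheta^{2/5}\mu^{-6/5})$.* Put
$$\rho=\sigma\sqrt d/4,\qquad\lambda^2=2\log d,\qquad\tau^2=\min\{1/4,\ d/(64n\pi_0)\}.$$
Take $\Delta=\rho v$ and $\nu=0$ under both hypotheses, and compare $f=0$ with $f=f_v$.

Let $r=\sqrt{s/n}\le1$ and $q_0=\min(1,r/w_0)\ge r$. By (C.3), $\tau\pi_0\ge c'r\sqrt{q_0}/\lambda$. For small $c$, it follows that
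$$|\theta|\ge c'\lambda^{-3}\min\{r^2,\ r^{5/2}\sqrt{\vartheta/\mu}\}\ge\mu.$$

The vector $\tilde\Delta$ has the same law under both hypotheses. Given $\tilde\Delta$, the likelihood ratio is the posterior mean of $\prod_i\{1+\epsilon_if_v(\zeta_i,G_i)\}$. Let $v,v'$ be independent posterior draws. The second moment of the ratio under the null is
$$\mathrm E\{1+\tau^2\pi_0k(v^\top v')\}^n,\qquad k(y)=e^{-\lambda^2}\{\cosh(\lambda^2y)-1\}\le e^{-\lambda^2(1-|y|)}.$$
After averaging over $\tilde\Delta$, the variables $dv_jv_j'$ are i.i.d. signs with mean
$$\mathrm E\tanh^2\{N(0,1)/4+1/16\}\in[0,1/4].$$
Hoeffding's inequality gives $\Pr(|v^\top v'|>1/2)\le2e^{-d/32}$. Since $n\tau^2\pi_0\le d/64$ and $e^{-\lambda^2/2}=1/d$, the second moment is at most $e^{1/64}+2e^{-d/64}$. For large $s_0$, the total variation is again at most $1/4$.

The three cases correspond to the three summands of $n_{\rm stat}$, so together they cover the stated range. ∎

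### C.3. Proof of Theorem 4.2.

Suppose such a procedure exists. By Case 1, $n\ge\mu^{-2}\log p$. Hence, for large $s$, we have $\vartheta s\ge1$ and $n\le2s^{1-\varepsilon}\vartheta/\mu^2$.

Given an instance in dimension $k$, put
$$s=\lceil k^{5/\varepsilon}\rceil,\qquad\lambda=12\sqrt k,\qquad\rho=\sigma\sqrt d/4,\qquad\tau=e^{-1/2}/2.$$
Take $\Delta=\rho v$, with $v$ uniform on the unit sphere, and compare $f=0$ with (C.2). With probability tending to one, $\|\Delta\|_\infty\le\sqrt{\log d/n}\le\mu$. Also $\rho^2\ge cs^\varepsilon\mu w_0$, so (C.3) gives
$$|\theta|\ge c\lambda^{-3}s^{\varepsilon/2}\mu\ge\mu$$
under the alternative. The procedure therefore distinguishes these two mixtures with advantage at least $1/2-o(1)$. It remains to generate them from the instance.

Draw a uniform unit vector $v_0$, and put
$$\tilde\Delta=\rho v_0+\sigma g,\qquad a=\tilde\Delta/\|\tilde\Delta\|,\qquad\alpha=a^\top v_0.$$
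Then $\alpha\to17^{-1/2}$ in probability. Thus $\lambda_1=\{\lambda^2(1-\alpha^2)-36k\}^{1/2}$ is real with probability tending to one. Draw a uniformly random orthonormal basis $o_1,\dots,o_{d-1}$ of $a^\perp$.

For each input pair $(y,z)$, append independent standard normals $y_{k+1},\dots,y_d$, and set
$$G=\sum_{j<d}y_jo_j+y_da,\qquad z'=z+\lambda_1y_{k+1}+\lambda\alpha y_d .$$
Under the null, $z'$ is uniform and independent of $G$, and we take $v=v_0$. Under the alternative, $z'=\lambda v^\top G+e$ modulo $2\pi$, where
$$\lambda v=6\sqrt k\sum_{j\le k}u_jo_j+\lambda_1o_{k+1}+\lambda\alpha a.$$
Given $(\tilde\Delta,\alpha)$, both $v$ and $v_0$ are uniform among unit vectors having inner product $\alpha$ with $a$. So $(v,\tilde\Delta)$ has the required joint law, up to total variation $o(1)$. Given this pair, the $(G,e)$ are i.i.d. standard normal.

For each patient, draw $\zeta$ from its reference law. Then draw a sign $\epsilon$ with conditional mean $\frac12I(|\zeta|\le\rho/\lambda)\cos z'$. Under the null, this gives $f=0$ exactly. Under the alternative, $\mathrm E(\epsilon\mid\zeta,G,v)$ differs from $f_v$ by at most $e^{-\lambda^2/2}$. The total variation error over the sample is at most $ne^{-72k}=o(1)$.

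Generate the remaining covariates and the treatments given $\epsilon$, and simulate the outcomes from $\tilde\Delta$ as in Section C.1. Every step takes time polynomial in $k$. Declaring the alternative when $1\in\hat M_1$ contradicts Condition 5. ∎
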